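# Problem-dependent Regret and the Price of Robustness for Lexicographic Multi-Armed Bandits with Self-promoting Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In lexicographic multi-armed bandits (MAB) with $M$ objectives and a known bound $\lambda$ on the local trade-off, one suboptimal arm can supply the evidence that rules out another. We ask whether such evidence can be used when arms inflate their own rewards, and what it costs to give it up. Our adversary sees the chosen arm, never lowers the rewards of an optimal arm, and raises the other arms by an unknown total $C$. Let $\Lambda^i=1+\lambda+\dots+\lambda^{i-1}$. First, for sub-Gaussian rewards and a known horizon $T$, we give an algorithm whose expected regret on objective $i$ is a problem-dependent $O(\log T)$ term plus $O(\Lambda^iC)$. If $C=o(\log T)$, it pulls each suboptimal arm $a$ at most $(2+o(1))\ln T/\gamma(a)^2$ times in expectation, where $\gamma(a)$ is an explicit function of $\lambda$ and the gaps of that arm. Second, under Gaussian noise shared by the objectives, this constant is optimal for every arm among algorithms that tolerate subpolynomial budgets. Finally, under the same noise, giving up this tolerance can shrink the constant by a factor whose supremum over instances is exactly $(\Lambda^{M-1})^2$. Robustness is therefore free with two objectives, but not with three or more when $\lambda>0$.

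## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly picks one of $K$ arms and learns only from the rewards it collects [Lai and Robbins, 1985]. When a reward has several components ranked by importance, such as safety before revenue, arms are naturally compared in lexicographic order [Hüyük and Tekin, 2021]. Often the arms also have a stake in being chosen: an advertiser can buy clicks, and a seller can buy reviews.

The closest work is that of Xue et al. [2025], who study lexicographic MAB under adversarial corruptions. They assume a known bound $\lambda$ on the *local trade-off*, which limits what an arm can gain over the optimal arm on one objective per unit lost on earlier ones. Let $\Delta^i(a)$ be the gap of arm $a$ on objective $i$. With a known budget $C$, their regret on objective $i$ is

$$O\Big(\sum_{\Delta^i(a)>0}\Big(\frac{(\Lambda^i)^2\log T}{\Delta^i(a)}+\Lambda^iC\Big)\Big),\qquad \Lambda^i=1+\lambda+\dots+\lambda^{i-1}. \tag{1}$$

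When $C$ is unknown, their logarithmic term is multiplied by a factor that grows with $KC$. Without corruption, Xue et al. [2026a] improved (1) to $O\big(\sum_{\Delta^i(a)>0}\Delta^i(a)\log T/\tilde\Delta(a)^2\big)$, where $\tilde\Delta(a)=\max_j\Delta^j(a)/\Lambda^j$.

These algorithms discard an arm by comparing it with the current leader on some objective, and that leader need not be optimal. This raises three questions. (1) Does a comparison between two suboptimal arms ever save samples? (2) Can it be trusted when arms promote themselves? (3) What is the best coefficient of $\log T$? The two papers above measure themselves against the single-objective lower bound, which does not settle this.

We answer these questions for sub-Gaussian rewards with $\lambda$ and $T$ known. The adversary acts after seeing the chosen arm but never lowers an optimal arm. Our contributions are as follows.

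- We identify the *pairwise gap* $\gamma(a)$ that governs the problem. It is never smaller than $\tilde\Delta(a)$, and it can be larger by a factor of $\Lambda^M/(1+\lambda)$.
- We give an algorithm that does not know $C$. For $C=o(\log T)$, it pulls each suboptimal arm at most $(2+o(1))\ln T/\gamma(a)^2$ times in expectation. In general, corruption enters its regret through an additive $O(\Lambda^iC)$ term with no factor of $K$ or $\log T$ (Theorem 1).
- For Gaussian noise shared by the objectives, we prove matching lower bounds. No algorithm that tolerates budgets $T^{o(1)}$ improves the constant on any arm, and the coefficient of $C$ is optimal up to a universal factor (Theorem 2).
- For the same noise, we determine the price of robustness. An algorithm that trusts suboptimal arms can improve the constant by a factor arbitrarily close to $(\Lambda^{M-1})^2$, and by no more (Theorem 3). With two objectives, our algorithm is thus asymptotically optimal even among algorithms that ignore corruption.

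## 2 Related Work

We discuss corrupted and multi-objective bandits in turn, and then credit the techniques we borrow.

### 2.1 Corruption-tolerant Bandits

Lykouris et al. [2018] introduced an adversary that corrupts all arms before the agent draws one. In that model, the cost of corruption can be made additive in $C$ [Gupta et al., 2019; Hu and Chen, 2025]. An adversary that sees the chosen arm and may lower the best one defeats standard algorithms at logarithmic cost [Jun et al., 2018; Liu and Shroff, 2019]. Feng et al. [2020] showed that UCB tolerates such an adversary, without knowing $C$, if the best arm is never lowered. Our adversary is the vector version of theirs. Dong et al. [2022] studied this type of manipulation in combinatorial bandits with a scalar objective.

### 2.2 Multi-objective Bandits

Hüyük and Tekin [2021] studied lexicographic MAB without a trade-off assumption. With that assumption, the best published problem-dependent bounds that we know of are the two quoted above. Xue et al. [2026b] give asymptotically optimal sample complexities for uncorrupted identification under several orders, including the lexicographic one. Shi [2026] treats corrupted multi-objective bandits through a fixed scalarization. We know of no earlier asymptotically exact regret bound under the local trade-off.

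### 2.3 Techniques

Our lower bounds use change of measure [Lai and Robbins, 1985; Graves and Lai, 1997; Garivier et al., 2019]. That a third arm can be the cheapest way to refute a candidate is known for dueling bandits [Komiyama et al., 2015]. Our sampling rule is a maximal lottery [Fishburn, 1984], which was brought to dueling bandits by Dudík et al. [2015] and combined with confidence widths by Saha and Krishnamurthy [2022]. The weighted average we use is the step-size rule of Jin et al. [2018].

## 3 Preliminaries

There are $K\ge2$ arms with means $\mu(a)\in[0,1]^M$, where $M\ge2$. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$-th unit vector, and $s_+=\max\{s,0\}$.

Let $\mathcal A_*$ be the set of arms whose mean is lexicographically largest, and let $\mu_*$ be that mean. Write $\mathcal S=[K]\setminus\mathcal A_*$ and $\Delta(a)=\mu_*-\mu(a)$. We assume $\mathcal S\neq\emptyset$, since otherwise there is no regret. Round $t=1,\dots,T$ proceeds as follows.

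1. The agent chooses an arm $a_t$, possibly at random.
2. Rewards $r_t(a)$ with means $\mu(a)$ are drawn, independently of the past and of $a_t$. The coordinates may be dependent, and each satisfies
$$\mathrm E\,e^{\alpha(r^i_t(a)-\mu^i(a))}\le e^{\alpha^2/2}\quad\text{for all }\alpha\in\mathbb R. \tag{2}$$
3. The adversary, having seen everything so far, picks $c_t\in\mathbb R^M$. The agent observes $\tilde r_t=r_t(a_t)+c_t$.

The adversary is charged only for raising suboptimal arms. Almost surely,

$$c_t\ge0\ \text{ whenever } a_t\in\mathcal A_*,\qquad \sum_{t:\,a_t\in\mathcal S}\ \max_{i}\,(c^i_t)_+\le C. \tag{3}$$

This model is incomparable with that of Xue et al. [2025]. Their adversary may lower the optimal arm and has a budget for each objective, but it also pays for arms that are not pulled.

Let $N_T(a)$ be the number of pulls of $a$. The regret on objective $i$ and its positive part are

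$$R^i(T)=\sum_a\Delta^i(a)N_T(a)\ \le\ R^i_+(T)=\sum_a\Delta^i(a)_+N_T(a).$$

Our upper bounds hold for $R^i_+$. Our lower bounds concern numbers of pulls, so they apply to $R^i_+$. They also apply to $R^i$ when no gap on objective $i$ is negative, which is always the case for $i=1$.

**Definition 1 (Local Trade-off).** *For $\lambda\ge0$, let*
$$\mathcal D=\Big\{d\in\mathbb R^M:\ d^1\ge0,\ \ d^i+\lambda\max_{j<i}d^j\ge0\ \text{ for all } i\ge2\Big\}.$$
*An instance has local trade-off at most $\lambda$ if*
$$\Delta(a)\in\mathcal D\quad\text{for all }a. \tag{4}$$

This is the condition $\lambda\ge\lambda_0$ of Xue et al. [2025], and all instances below satisfy it. The first nonzero coordinate of a vector in $\mathcal D$ is positive. Hence $a$ is optimal and (4) holds if and only if $\mu(a)-\mu(b)\in\mathcal D$ for all $b$.

The set $\mathcal D$ is closed under increasing coordinates. The smallest $s\ge0$ with $d+s\mathbf1\in\mathcal D$ is

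$$\phi(d)=\max\Big\{0,\ -d^1,\ \max_{i\ge2}\frac{-d^i-\lambda\max_{j<i}d^j}{1+\lambda}\Big\}. \tag{5}$$

It follows that $\phi(d)\le\max_i(-d^i)_+$, and that for $s\ge0$,

$$d'\le d+s\mathbf 1\quad\Longrightarrow\quad\phi(d)\le\phi(d')+s. \tag{6}$$

If $\phi(\mu(a)-\mu(b))>0$, then $a$ is not optimal. We view this number as the evidence of $b$ against $a$.

**Definition 2 (Pairwise Gap).** *The pairwise gap of arm $a$ is the evidence of an optimal arm against it:*
$$\gamma(a)=\phi(-\Delta(a))=\max\Big\{\Delta^1(a),\ \max_{i\ge2}\frac{\Delta^i(a)+\lambda\min_{j<i}\Delta^j(a)}{1+\lambda}\Big\}.$$

In asymptotic statements, $K$, $M$, $\lambda$ and the instance are fixed, and the algorithm may depend on $T$.

**Definition 3 (Consistency and Robustness).** *An algorithm is consistent if, without corruption, $\mathrm EN_T(a)\le T^{o(1)}$ for every instance and every $a\in\mathcal S$. It is robust if the same holds against every sequence of adversaries with budgets $C_T\le T^{o(1)}$.*

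## 4 Witnesses and Spoilers in Lexicographic Bandits

Two scenarios show how suboptimal arms interact. Let $M=3$ and $D>0$, and consider arms $a$ and $b$ with

$$\Delta(a)=(0,D,D),\qquad \Delta(b)=(0,D,-\lambda D).$$

In the first scenario, all arms are honest. The evidence of the optimal arm against $a$ is $D/(1+\lambda)$, while the evidence of $b$ against $a$ is $D$. Once $b$ is well estimated, it serves as a *witness* that cuts the samples needed from $a$ by a factor of $(1+\lambda)^2$.

In the second scenario, $a$ is better by slightly more than $D/(1+\lambda)$ on every objective, and it is optimal. Arm $b$ is poor, but it inflates its rewards to look as it did before. An agent that relies on $b$ samples $a$ too little to rule this scenario out. The agent also pulls $b$ only $O(\log T)$ times, so $b$ acts as a *spoiler* at little cost. We are led to ask:

*Can an agent ignore the evidence of suboptimal arms without knowing which arms they are, and how much does it lose by doing so?*

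One could run UCB on a fixed weighted sum of the objectives, which is robust by Feng et al. [2020]. But $e_j-\lambda\sum_{k>j}e_k\in\mathcal D$ for each $j$. So nonnegative weights that sum to one and always preserve the optimal arm put at most $(1+\lambda)^{1-M}$ on objective $M$. An arm with $\Delta(a)=De_M$ then has scalar gap at most $D/(1+\lambda)^{M-1}$, although $\gamma(a)=D/(1+\lambda)$.

We work with $\phi$ directly instead, using the following facts.

**Lemma 1.** *Let $x,y\in\mathcal D$ and $\gamma=\phi(-x)$.*

*(a) For all $i$, $(1-\Lambda^i)\gamma\le x^i\le\Lambda^i\gamma$. In particular, $\gamma>0$ unless $x=0$.*

*(b) $\phi(y-x)\le\Lambda^{M-1}\gamma$.*

*(c) Fix $i\in[M]$. Let $z^j=\Lambda^j$ if $j-i$ is even, and $z^j=1-\Lambda^j$ otherwise. Then $z\in\mathcal D$, $\mathbf1-z\in\mathcal D$ and $\phi(-z)=1$.*

Part (a) gives $\gamma(a)\ge\tilde\Delta(a)$. Part (b) says that a witness is at most $\Lambda^{M-1}$ times as strong as the optimal arm. Part (c) supplies the extremal instances. All proofs are in the appendices.

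## 5 Algorithm

Our algorithm is called Lexicographic Optimism with Maximal Lotteries (LOML). For $\delta\in(0,1)$, let $\beta(\delta)=\ln(80KM\ln T/\delta)$ and $h(\delta)=\beta(\delta)+\ln(2\beta(\delta))$. LOML uses the parameters

$$\eta=\frac1{1+\ln T},\qquad L=h(1/T),\qquad \ell=h(\eta^3).$$

Thus $\ell=O(\ln(KM\ln T))$ and $L=\ln T+O(\ell)$.

Suppose arm $a$ has been pulled $n$ times. LOML keeps the plain average $\hat\mu(a)$ of its observations. It also keeps the average $\check\mu(a)$ that gives weight $2k/(n(n+1))$ to the $k$-th observation. It forms two optimistic vectors,

$$U(a)=\hat\mu(a)+w_n\mathbf 1,\quad V(a)=\check\mu(a)+v_n\mathbf 1,\qquad w_n=\sqrt{2L/n},\quad v_n=2\sqrt{\ell/n}. \tag{7}$$

The estimated evidence of $b$ against $a$, and the net evidence, are

$$A(a,b)=\phi\big(U(a)-V(b)\big)+\eta\,\phi\big(U(a)-U(b)\big),\qquad S(a,b)=A(a,b)-A(b,a). \tag{8}$$

LOML draws an arm from a *maximal lottery*, that is, a distribution $p$ with

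$$\sum_ap(a)S(a,b)\le0\quad\text{for all }b. \tag{9}$$

Since $S$ is skew-symmetric, the minimax theorem shows that $p$ exists. It can be found by linear programming.

**Algorithm 1** Lexicographic Optimism with Maximal Lotteries (LOML)

```
Input: horizon T, trade-off bound λ
Pull each arm once and initialize its counter and its two averages
for t = K+1, ..., T do
    Compute U(a) and V(a) for every arm by Eq. (7)
    Compute the matrix S by Eq. (8)
    Find a distribution p satisfying Eq. (9)
    Draw a_t from p, play it, and observe the reward vector
    Update the counter and the two averages of a_t
end for
```

Three features matter. First, in (9) a false accusation against the optimal arm counts only in proportion to how often the accuser is played, and the accuser must pay to keep it up. Second, the accused arm gets the wide bonus $w_n$ and the accuser the narrow bonus $v_n$. This yields the constant $2$, and the term with weight $\eta$ covers the event that the narrow bonus fails. Third, $\check\mu$ forgets early inflation quickly, which keeps a factor of $\log T$ off the budget.

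To state the guarantee, define

$$H^i=\sum_{a\in\mathcal S}\frac{2\Delta^i(a)_+}{\gamma(a)^2},\qquad \kappa^i=\max_{a\in\mathcal S}\frac{\Delta^i(a)_+}{\gamma(a)}\le\Lambda^i,\qquad G=\sum_{a\in\mathcal S}\frac1{\gamma(a)}.$$

**Theorem 1.** *Suppose (2), (3) and (4) hold and $T\ge\max\{K,400\}$. Let $B=44C+3100\,G\sqrt{L\ell}$. Then LOML satisfies*

$$\mathrm E\sum_{a\in\mathcal S}\gamma(a)\Big(\sqrt{N_T(a)}-\frac{\sqrt{2L}}{\gamma(a)}\Big)_+^2\le B. \tag{10}$$

*For every objective $i$,*

$$\mathrm ER^i_+(T)\le\Big(\sqrt{H^iL}+\sqrt{\kappa^iB}\Big)^2\qquad\text{and}\qquad \mathrm ER^i_+(T)=O\Big(\Lambda^i\big(\sqrt{KTL}+C\big)\Big),$$

*where the last bound hides a universal constant.*

**Remark 1.** Inequality (10) gives $\mathrm EN_T(a)\le\big(\sqrt{2L}/\gamma(a)+\sqrt{B/\gamma(a)}\big)^2$. Since $\sqrt{L\ell}=o(\ln T)$, LOML is robust. For $C=o(\ln T)$, it has $\mathrm EN_T(a)\le(2+o(1))\ln T/\gamma(a)^2$. For general $C$ and any fixed $\rho>0$,

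$$\mathrm ER^i_+(T)\le(1+\rho)H^i\ln T+44(1+1/\rho)\,\kappa^iC+o(\ln T).$$

**Remark 2.** Since $\gamma(a)\ge\tilde\Delta(a)$, the leading term is never worse than those of Xue et al. [2025; 2026a]. If an arm has no negative gap, then $\gamma(a)\ge\max_i\Delta^i(a)/(1+\lambda)$, however many objectives there are. For an arm that ties with the optimum on all but the last objective, the factor $(\Lambda^M)^2$ in both earlier bounds becomes $(1+\lambda)^2$. This comparison concerns leading terms only. Our lower-order term has large constants, and $G$ sums over all suboptimal arms.

## 6 Lower Bounds

Call an instance *Gaussian* if its means lie in $[0,1/2)^M$ and $r_t(a)=\mu(a)+Z_t\mathbf1$, with independent $Z_t\sim\mathcal N(0,1)$. This noise satisfies (2). The adversaries in this section change each coordinate by less than $1$.

### 6.1 Optimality among Robust Algorithms

**Theorem 2.** *Fix a Gaussian instance and an arm $a\in\mathcal S$.*

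*(a) Without corruption, every robust algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm EN_T(a)}{\ln T}\ge\frac2{\gamma(a)^2}.$$

*(b) Let $g\in(\gamma(a),1/2)$, and let $C_T\to\infty$ with $C_T\le\gamma(a)T/2$. For every consistent algorithm, some adversary with budget $C_T$ forces $\mathrm EN_T(a)\ge(1-o(1))\,C_T/g$.*

**Remark 3.** By part (a), LOML attains the best robust coefficient $H^i$ for all objectives at once. By part (b), the coefficient $\kappa^i$ of $C$ is optimal on each Gaussian instance up to a universal factor. Two arms whose gap is a small multiple of the vector in Lemma 1(c) give $\kappa^i=\Lambda^i$.

**Remark 4.** The proof of (a) gives more. Suppose an algorithm makes $O(\log T)$ suboptimal pulls in expectation on a Gaussian instance, and $\limsup\mathrm EN_T(a)/\ln T<2/\gamma(a)^2$ for some $a\in\mathcal S$. Then on another instance, inflation of total size $O(\log T)$ makes its expected regret on the first objective polynomial in $T$.

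### 6.2 The Price of Robustness

**Theorem 3.** *Consider Gaussian instances without corruption.*

*(a) For every consistent algorithm and every $a\in\mathcal S$,*
$$\liminf_{T\to\infty}\frac{\mathrm EN_T(a)}{\ln T}\ge\frac2{(\Lambda^{M-1})^2\,\gamma(a)^2}.$$

*(b) Let $M\ge3$ and $0<\rho<(\Lambda^{M-1})^2$. There are a number of arms $K$, an instance in which all suboptimal arms have a positive gap on objective $M-1$, and a consistent algorithm such that*
$$\limsup_{T\to\infty}\frac{\mathrm ER^{M-1}(T)}{\ln T}\le\frac{H^{M-1}}{\rho}.$$

**Remark 5.** Theorems 1–3 show that the worst-case ratio between the best robust and the best consistent coefficient of $\ln T$ is exactly $(\Lambda^{M-1})^2$. This equals $1$ for two objectives and $(1+\lambda)^2$ for three. For $\lambda>1$, it grows exponentially with $M$.

**Remark 6.** Shared noise is the worst case under (2), so the constant in Theorem 1 is the best one that depends on the means alone. With independent unit Gaussian coordinates, the proofs of Theorems 2(a) and 3(a) give the same bounds divided by $M$. The separation in Theorem 3(b) then persists up to that factor.

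## 7 Conclusion and Future Work

When arms can inflate their rewards by an unknown amount, an agent cannot save samples by using one suboptimal arm against another. Under shared Gaussian noise, the optimal robust regret is therefore a sum over arms, governed by the pairwise gap. A maximal lottery attains it, and the worst-case price of robustness is $(\Lambda^{M-1})^2$.

Our results are theoretical, and we report no experiments. LOML needs $\lambda$ and $T$, and it does not cover adversaries that lower the optimal arm. Combining our adversary with that of Xue et al. [2025], and finding the exact constant for independent noise, remain open.

## Appendix A: Proof of Lemma 1

Let $u=\gamma\mathbf 1-x$. Then $x,u\in\mathcal D$ and $x+u=\gamma\mathbf1$. We use the identity $\Lambda^i=1+\lambda\Lambda^{i-1}$.

**(a)** We show by induction that $x^i,u^i\le\Lambda^i\gamma$. Both $x^1$ and $u^1$ are nonnegative, so both are at most $\gamma$. If the claim holds below $i$, then $x^i,u^i\ge-\lambda\Lambda^{i-1}\gamma$. Since they sum to $\gamma$, both are at most $\Lambda^i\gamma$. The lower bound follows from $x^i=\gamma-u^i$.

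**(b)** We bound each term of (5) for $d=y-x$. First, $x^1-y^1\le\gamma$. For $i\ge2$, let $j<i$ maximize $y^j$ and let $k<i$ maximize $u^k$. Then $y^i+\lambda y^j\ge0$ and $x^i\le\gamma+\lambda u^k$. Therefore

$$x^i-y^i-\lambda\max_{m<i}(y^m-x^m)\ \le\ x^i+\lambda x^j\ \le\ \gamma+\lambda(u^k+x^j).$$

If $j=k$, the right side equals $(1+\lambda)\gamma$. Otherwise one of $j,k$ is at most $i-2$. By the bounds proved in (a), the right side is then at most

$$(1+\lambda\Lambda^{i-2}+\lambda\Lambda^{i-1})\gamma=(1+\lambda)\Lambda^{i-1}\gamma.$$

Dividing by $1+\lambda$ proves the claim.

**(c)** We have $z^1\in\{0,1\}$. For $j\ge2$, either $z^j\ge0$ or $z^j=-\lambda z^{j-1}$, so $z\in\mathcal D$. The vector $\mathbf1-z$ has the same form with the opposite parity, so it lies in $\mathcal D$ too. Hence $\phi(-z)\le1$. Part (a) gives $\phi(-z)\ge z^i/\Lambda^i=1$. ∎

## Appendix B: Proof of Theorem 1

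The first lemma is a standard peeling bound [Garivier and Cappé, 2011].

**Lemma 2.** *Let $\hat\xi^i_n(a)$ and $\check\xi^i_n(a)$ be the plain and weighted averages of the noise $r^i_t(a)-\mu^i(a)$ over the first $n$ pulls of $a$. Let $T\ge3$. For any algorithm and adversary, with probability at least $1-\delta$,*
$$|\hat\xi^i_n(a)|\le\sqrt{2h(\delta)/n},\qquad|\check\xi^i_n(a)|\le2\sqrt{h(\delta)/n}\qquad\text{for all }a,\ i,\ 1\le n\le N_T(a).$$

*Proof.* Write $h=h(\delta)$ and $\beta=\beta(\delta)$. Fix $a$, $i$, a sign, and weights $\omega_k=1$ or $\omega_k=k$. Let $X_n$ be the signed weighted sum of the first $n$ noises, and let $W_n=\sum_{k\le n}\omega_k^2\in[1,T^3]$. By (2), $\exp(\alpha X_n-\alpha^2W_n/2)$, evaluated at the current number of pulls, is a supermartingale in $t$.

Let $q=1+1/h$. Apply Ville's inequality with $\alpha=\sqrt{2hq^j}/q^{j+1}$. The probability that $X_n\ge\sqrt{2hW_n}$ for some $n$ with $W_n\in[q^j,q^{j+1})$ is at most $e^{-h/q}\le e^{1-h}$.

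At most $1+3(h+1)\ln T\le7h\ln T$ values of $j$ occur. The total failure probability is thus at most $28eKMhe^{-h}\ln T$. This is at most $\delta$, because $he^{-h}\le e^{-\beta}$. Finally, for $\omega_k=k$ we have $\frac{2}{n(n+1)}\sqrt{2hW_n}\le\sqrt{8h/(3n)}\le2\sqrt{h/n}$. ∎

The second lemma removes optimal arms from the accounting, even when there are several.

**Lemma 3.** *If $p$ satisfies (9), then $\sum_{a\in\mathcal S}p(a)\min_{b\in\mathcal A_*}S(a,b)\le0$.*

*Proof.* Let $q$ be a maximal lottery for the restriction of $S$ to $\mathcal A_*$. By skew-symmetry, $\sum_bq(b)S(a,b)\ge0$ for all $a\in\mathcal A_*$. By (9), $\sum_{a,b}p(a)q(b)S(a,b)\le0$. Drop the nonnegative terms with $a\in\mathcal A_*$, and bound each remaining average over $b$ from below by the minimum. ∎

**Setup.** For $T\ge400$ we have $\eta\le1/6$ and $1/T\le\eta^3$, so $1\le\ell\le L$. Also $L\le2\beta(1/T)\le2\ell+2\ln T$, which gives $\eta^2L\le\ell$. Hence

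$$\eta w_n\le v_n\le\sqrt2\,w_n.$$

For $a\in\mathcal S$, let $c_k(a)$ be the charge in (3) at the $k$-th pull of $a$. Let $C(a)=\sum_kc_k(a)$, so that $\sum_{a\in\mathcal S}C(a)\le C$. Let $\hat c_n(a)$ and $\check c_n(a)$ be the plain and weighted averages of the first $n$ charges. Since $\sum_{n\ge k}\frac{2k}{n(n+1)}=2$,

$$\hat c_n(a)\le\frac{C(a)}n,\qquad\eta\sum_{n\le N_T(a)}\hat c_n(a)\le C(a),\qquad\sum_{n\le N_T(a)}\check c_n(a)\le2C(a). \tag{11}$$

By (4) and (6), if $X\ge\mu_*$ and $Y\le\mu(a)+s\mathbf1$ with $s\ge0$, then

$$\phi(X-Y)\le s\qquad\text{and}\qquad\phi(Y-X)\ge(\gamma(a)-s)_+. \tag{12}$$

We sort the rounds $t>K$ into three types, according to the samples drawn before round $t$.

- A round is *good* if those samples satisfy the bounds of Lemma 2 with $h=\ell$.
- It is *medium* if it is not good but they satisfy the bounds with $h=L$.
- It is *bad* otherwise.

The type of a round is determined by the past, and the good rounds come first. A medium round occurs with probability at most $\eta^3$, and a bad round with probability at most $1/T$.

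Write $N_T(a)=m(a)+m'(a)+m''(a)$. Here $m$ counts pulls in good rounds, $m'$ counts pulls in medium rounds, and $m''$ counts the rest. Below, sums over $a$ range over $\mathcal S$, and we often omit the argument $a$.

**Step 1: good rounds.** Let $b\in\mathcal A_*$, and let $a\in\mathcal S$ have been pulled $n$ times. Optimal arms are never lowered, so $U(b)\ge\mu_*$ and $V(b)\ge\mu_*$. Moreover,

$$U(a)\le\mu(a)+(w_n+v_n+\hat c_n)\mathbf1,\qquad V(a)\le\mu(a)+(2v_n+\check c_n)\mathbf1.$$

By (12) and $\eta w_n\le v_n$,

$$A(a,b)\ge(\gamma-w_n-v_n-\hat c_n)_+,\qquad A(b,a)\le4v_n+\check c_n+\eta\hat c_n.$$

Apply Lemma 3 in each good round, take expectations, and sum over rounds. The good pulls of $a$ happen at counts $n=1,\dots,m(a)$. With $\sigma=\sqrt{2L}+2\sqrt\ell$, (11) gives

$$\mathrm E\sum_a\sum_{n=1}^{m}\Big(\gamma-\frac\sigma{\sqrt n}-\frac{C(a)}n\Big)_+\le\mathrm E\sum_a16\sqrt{\ell m}+3C. \tag{13}$$

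Let $n_0=n_0(a)>0$ solve $\sigma/\sqrt{n_0}+C(a)/n_0=\gamma$. Then

$$\gamma n_0=\sigma\sqrt{n_0}+C(a)\le\frac{\gamma n_0}2+\frac{\sigma^2}{2\gamma}+C(a),$$

and so

$$\sqrt{n_0}\le\sigma/\gamma+\sqrt{2C(a)/\gamma}. \tag{14}$$

The $n$-th summand on the left of (13) is at least $\gamma(1-\sqrt{n_0/n})_+$, which is nondecreasing in $n$. Comparing with the integral over $(0,m]$, the inner sum is at least $\gamma y^2$, where $y=(\sqrt m-\sqrt{n_0})_+$.

On the right of (13), use $\sqrt m\le\sqrt{n_0}+y$, inequality (14), and

$$16\sqrt\ell\,y\le\frac{\gamma y^2}2+\frac{128\ell}\gamma,\qquad16\sqrt{2\ell C(a)/\gamma}\le C(a)+\frac{128\ell}\gamma.$$

Rearranging, and using $\sigma\le3.5\sqrt L$, we obtain

$$\mathrm E\sum_a\gamma y^2\le(32\sigma\sqrt\ell+512\ell)\,G+8C\le624\,G\sqrt{L\ell}+8C. \tag{15}$$

**Step 2: medium rounds.** For $b\in\mathcal A_*$ we still have $U(b)\ge\mu_*$. For $a\in\mathcal S$,

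$$U(a)\le\mu(a)+(2w_n+\hat c_n)\mathbf1,\qquad V(a)\le\mu(a)+(3w_n+\check c_n)\mathbf1.$$

By (12), $A(a,b)\ge\eta(\gamma-2w_n-\hat c_n)$ and $A(b,a)\le3w_n+\check c_n+\eta(2w_n+\hat c_n)$. Hence

$$S(a,b)\ge\eta\gamma-(4w_n+\check c_n+2\eta\hat c_n).$$

Let $I$ be the indicator that a medium round occurs. The sum of $w_n$ over any $m'$ distinct counts is at most $2\sqrt{2Lm'}$. Lemma 3 and (11) therefore give

$$\eta\,\mathrm E\sum_a\gamma m'\le\mathrm E\Big[I\Big(\sum_a8\sqrt{2Lm'}+4C\Big)\Big]. \tag{16}$$

Use $8\sqrt{2Lm'}\le\eta\gamma m'/2+64L/(\eta\gamma)$ and $\mathrm EI\le\eta^3$. This yields

$$\mathrm E\sum_a\gamma m'\le128\,\eta LG+8\eta^2C\le128\,G\sqrt{L\ell}+C. \tag{17}$$

**Step 3: the problem-dependent bounds.** Since $\gamma\le1$, the initial and bad rounds contribute $\mathrm E\sum_a\gamma m''\le|\mathcal S|+1\le2G$. By (14),

$$\Big(\sqrt{N_T(a)}-\frac{\sqrt{2L}}\gamma\Big)_+\le\frac{2\sqrt\ell}\gamma+\sqrt{\frac{2C(a)}\gamma}+y+\sqrt{m'+m''}.$$

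The square of the right side is at most four times the sum of the four squares. Multiply by $\gamma$, sum over $a$, and apply (15) and (17). The left side of (10) is then at most

$$4\big[(4+624+128+2)\,G\sqrt{L\ell}+(2+8+1)\,C\big]\le B.$$

For the regret, write $\sqrt{N_T(a)}\le\sqrt{2L}/\gamma+(\sqrt{N_T(a)}-\sqrt{2L}/\gamma)_+$. Apply Minkowski's inequality with weights $\Delta^i(a)_+$, and use $\Delta^i(a)_+\le\kappa^i\gamma(a)$ in the second term. This gives $\sqrt{\mathrm ER^i_+(T)}\le\sqrt{H^iL}+\sqrt{\kappa^iB}$.

**Step 4: the gap-free bound.** Keep only the terms with $m/2<n\le m$ on the left of (13). Their sum is at least $\gamma m/2-2\sigma\sqrt m-C(a)$. Since $\sum_a\sqrt m\le\sqrt{KT}$, we get $\mathrm E\sum_a\gamma m=O(\sqrt{KTL}+C)$.

By (16), $\mathrm E\sum_a\gamma m'\le\eta^2(8\sqrt{2LKT}+4C)$. Also $\mathrm E\sum_a\gamma m''\le K+1\le2\sqrt{KT}$. Finally, $R^i_+(T)\le\Lambda^i\sum_a\gamma(a)N_T(a)$ by Lemma 1(a). ∎

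## Appendix C: Proofs of Theorems 2 and 3

We use the following inequality of Garivier et al. [2019]. Let $P$ and $Q$ be the laws of the history under one algorithm and two uncorrupted problems with arm distributions $P_b$ and $Q_b$. Then for every event $E$,

$$\sum_b\mathrm E_PN_T(b)\,\mathrm{KL}(P_b,Q_b)\ge P(E)\ln\frac1{Q(E)}-\ln2.$$

Let $\mu$ be a Gaussian instance. Let $\mu'$ be obtained from it by adding $g\mathbf1$ to the mean of arm $a$. The profile $\mu'$ need not satisfy (4). The two distributions of arm $a$ have divergence $g^2/2$, so

$$\frac{g^2}2\,\mathrm E_\mu N_T(a)\ge P_\mu(E)\ln\frac1{P_{\mu'}(E)}-\ln2. \tag{18}$$

Throughout, $\mathcal A_*$, $\mathcal S$ and $\gamma$ refer to $\mu$.

### C.1 Proof of Theorem 2

Fix $g\in(\gamma(a),1/2)$. This interval is nonempty because the means lie in $[0,1/2)^M$. Define an instance $\nu$, with the same noise, by

$$\nu(a)=\mu(a)+g\mathbf1,\qquad\nu(b)=\mu_*\ \text{ for }b\in\mathcal A_*,\qquad\nu(b)=0\ \text{ for }b\in\mathcal S\setminus\{a\}.$$

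For every $b\ne a$, the vector $\nu(a)-\nu(b)$ lies in $\mathcal D$, and its first coordinate is at least $g-\gamma(a)>0$. So $\nu$ satisfies (4), and $a$ is its only optimal arm.

**(a)** Fix $\theta\in(0,1)$ and set

$$C_T=\Big\lceil\theta^{-1}\Big(1+\mathrm E_\mu\sum_{b\in\mathcal S}N_T(b)\Big)\Big\rceil,\qquad E=\Big\{\sum_{b\in\mathcal S}N_T(b)\le C_T\Big\}.$$

A robust algorithm is consistent, so $C_T\le T^{o(1)}$. By Markov's inequality, $P_\mu(E)\ge1-\theta$.

On instance $\nu$, let the adversary add $\mu(b)$ whenever an arm $b\in\mathcal S\setminus\{a\}$ is pulled, for the first $C_T$ such pulls. This adversary satisfies (3) with budget $C_T$.

Couple this run with the uncorrupted run on $\mu'$, using the same noise and the same internal randomness. The runs agree until the adversary first skips a pull, and in that case $E$ fails in both. Thus $E$ has the same probability in the two runs.

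On $E$, the arms of $\mathcal A_*$ are pulled at least $T-C_T$ times, and these arms are suboptimal in $\nu$. Robustness gives $P_{\mu'}(E)\le T^{-1+o(1)}$. By (18), $\liminf\mathrm E_\mu N_T(a)/\ln T\ge2(1-\theta)/g^2$. Now let $\theta\to0$ and $g\downarrow\gamma(a)$.

Under the hypotheses of Remark 4, $C_T=O(\log T)$. Take $\theta$ small and $g$ close to $\gamma(a)$. Then (18) gives $P_{\mu'}(E)\ge T^{\alpha-1}$ for some $\alpha>0$ and all large $T$. The corrupted run on $\nu$ therefore has $\mathrm ER^1(T)\ge(g-\gamma(a))(T-C_T)T^{\alpha-1}$.

**(b)** Let $n=\lfloor C_T/g\rfloor\le T/2$. On instance $\mu$, the adversary adds $g\mathbf1$ to the first $n$ pulls of $a$. It subtracts $\mu(b)$ from every pull of an arm $b\in\mathcal S\setminus\{a\}$, which is free under (3).

Until $a$ has been pulled $n$ times, this run has the law of the uncorrupted run on $\nu$. In the latter, consistency gives $N_T(a)\ge T/2$ with probability $1-o(1)$. Hence $\mathrm EN_T(a)\ge(1-o(1))\,n$. ∎

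### C.2 Proof of Theorem 3

**(a)** Let $\bar\gamma=\max_b\phi(\mu(a)-\mu(b))$, which is less than $1/2$. Since $\mu(a)-\mu(b)=\Delta(b)-\Delta(a)$, Lemma 1(b) gives $\bar\gamma\le\Lambda^{M-1}\gamma(a)$.

For $g\in(\bar\gamma,1/2)$, the profile $\mu'$ satisfies (4), and $a$ is its only optimal arm. Take $E=\{N_T(a)\le T/2\}$. Consistency gives $P_\mu(E)\to1$ and $P_{\mu'}(E)\le T^{-1+o(1)}$. Apply (18) and let $g\downarrow\bar\gamma$.

**(b)** *The instance.* Let $z$ be the vector of Lemma 1(c) for $i=M-1$. Fix $0<\varepsilon<1/(4\Lambda^M)$ and put $D=\Lambda^{M-1}\varepsilon$. Arm $1$ has mean $\frac14\mathbf1$, and the other arms have gaps

$$\Delta(2)=\varepsilon z,\qquad\Delta(a)=x:=\varepsilon z+(1+\lambda)De_M\quad\text{for }3\le a\le K.$$

Both vectors lie in $\mathcal D$, and both have coordinate $M-1$ equal to $D$. Also $\varepsilon z^M=-\lambda D$, so $x^M=D$. All means lie in $[0,1/2)^M$.

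The vector $\varepsilon\mathbf1-x$ agrees with $\varepsilon(\mathbf1-z)$ in its first $M-1$ coordinates. Its last coordinate is $-\lambda\Lambda^{M-2}\varepsilon$, which is $-\lambda$ times its coordinate $M-2$. So $\varepsilon\mathbf1-x\in\mathcal D$. Together with Lemma 1(a) and (c), this shows that every suboptimal arm has pairwise gap $\varepsilon$. On the other hand, (5) shows that arm $2$ is a stronger witness. In summary,

$$H^{M-1}=\frac{2(K-1)D}{\varepsilon^2},\qquad\phi(\mu(a)-\mu(2))=D\quad\text{for }a\ge3.$$

*The algorithm.* Fix $\theta\in(0,1/4)$. Pull arms $1$ and $2$ each $n_1=\lceil2L/(\theta\varepsilon)^2\rceil$ times. Pull every other arm $n_2=\lceil2L/((1-2\theta)D)^2\rceil$ times. Then test whether

$$\phi(\hat\mu(2)-\hat\mu(1))>2w_{n_1}\qquad\text{and}\qquad\phi(\hat\mu(a)-\hat\mu(2))>w_{n_1}+w_{n_2}\ \text{ for all }a\ge3.$$

If the test passes, play arm $1$ until the end. Otherwise, run LOML with horizon $T$ on fresh samples until time runs out.

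*Consistency.* Consider any uncorrupted instance satisfying (4). By Lemma 2 and (6), with probability at least $1-1/T$ a passed test implies that each of the arms $2,\dots,K$ has positive true evidence against it. Arm $1$ is then optimal. The test takes $O(\log T)$ rounds, and LOML makes $O(\log T)$ suboptimal pulls in expectation by Theorem 1. So the algorithm is consistent.

*Regret on the instance.* The two thresholds are at most $2\theta\varepsilon<\varepsilon$ and $(1-\theta)D<D$, respectively. By the law of large numbers, the test passes with probability $1-o(1)$. The run of LOML thus adds $o(\log T)$ to the expected regret, and

$$\lim_{T\to\infty}\frac{\mathrm ER^{M-1}(T)}{\ln T}=D\Big(\frac2{\theta^2\varepsilon^2}+\frac{2(K-2)}{(1-2\theta)^2D^2}\Big).$$

As $K\to\infty$, the ratio of $H^{M-1}$ to this limit tends to $(1-2\theta)^2(\Lambda^{M-1})^2$. Choosing $\theta$ small and then $K$ large makes the ratio exceed $\rho$. ∎
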